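# Limits of Sharing LRU Slices for Common Content: A Sharp Factor-Two Threshold and the Hardness of Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cache serving Poisson requests for unit-size files from providers with overlapping catalogs. Each provider can receive its own LRU slice, or common content can be stored once in shared slices. Dehghan, Chu, Nain and Towsley showed that shared slices are asymptotically at least as good when two providers have identical popularities on their common content. We determine how far this extends. Suppose the relative popularity of two common files differs between providers by at most a factor $\rho$. For any number of providers, shared slices lose no aggregate hit rate when $\rho\le2$. For $\rho>2$, they retain a fraction $4(\rho-1)/\rho^2$, and this fraction is best possible. These results hold for arbitrary overlaps under the characteristic time (CT) approximation. When all files are common, they hold exactly at every cache size, for LRU, FIFO and random replacement. Under the CT approximation, the worst-case increase in miss rate is a factor $(1+o(1))\ln\rho$. In contrast, the convexity of slice sizing fails for every $\rho>1$. With $\alpha$-fair utilities, $\alpha>0$, and the number of providers part of the input, sizing becomes NP-hard. For unrestricted popularities, integer sizes and $0<\alpha<1$, we determine its exact approximation threshold.

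## I. Introduction

Caches at the network edge serve many content providers at once, and the same video is often offered by several of them. An operator who partitions a cache must decide what to do with such files. Storing one copy saves space. However, it places the providers' requests in a single LRU list, where the traffic of one provider can evict the files that matter to another.

Dehghan *et al.* [1] studied this choice in a utility maximization framework. They compared one slice per provider (strategy **S2**) with one slice per group of files served by the same providers (strategy **S3**). For two providers with *identical* popularities on their common files, they proved that S3 is asymptotically at least as good [1, Theorem 5]. They also gave an example with opposite popularities in which S2 wins, with hit probability 0.816 against 0.804. They recommended S3 for providers with similar popularities, and proposed sizing its slices by gradient ascent.

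In this paper, we ask: *how similar must the providers be for S3 to be safe, and for its slices to be easy to size?* The two questions have different answers. Safety follows from closeness of the popularities, and a common ranking of the files does not ensure it. Convexity follows from a common ranking, and no degree of closeness short of equality ensures it.

We measure closeness by the *mismatch* $\rho$, defined in Section II. Our contributions are as follows:

- We prove that S3 retains a fraction
$$g(\rho)=\begin{cases}1,&\rho\le2,\\ 4(\rho-1)/\rho^2,&\rho>2,\end{cases}$$
of the hit rate of S2 on every file, for any number of providers. The result is exact for finite caches with a common catalog, and holds under the CT approximation for arbitrary overlaps.
- We construct two providers with a common ranking for which $g(\rho)$ cannot be improved. Hence [1, Theorem 5] extends to $\rho=2$ and no further. Under the CT approximation, we also find the worst-case costs in memory and, to leading order, in misses.
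- We show that sizing the slices of S3 is NP-hard for every $\rho>1$ and every $\alpha$-fair utility with $\alpha>0$. The construction also disproves the uniqueness claim in [1, Theorem 6].
- For unrestricted popularities and integer sizes, we show that the approximation threshold is $e^{-1}\sum_{j\ge1}j^{1-\alpha}/j!$ when $0<\alpha<1$. When $\alpha\ge1$, no constant factor is possible unless P = NP.

Section II presents the model. Section III compares the two strategies, and Section IV treats sizing. Section V gives numerical examples. Section VI discusses related work, and Section VII concludes the paper.

## II. Problem Setting & Basic Model

There are $K$ providers and finitely many unit-size files. Requests to provider $k$ for file $i$ form independent Poisson processes with rates $\lambda_{ki}$. Provider $k$ *serves* file $i$ if $\lambda_{ki}>0$. We write $\lambda_i=\sum_k\lambda_{ki}>0$, and call $s_{ki}=\lambda_{ki}/\lambda_i$ the *share* of provider $k$ in file $i$.

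**Cache Partitioning:** Files served by the same set $M_p$ of providers form a group $V_p$. Under S2, all requests to provider $k$ use a dedicated slice of size $D_k$. Under S3, all requests for files in $V_p$ use a slice of size $C_p$. If there is only one group, we speak of a *common catalog*.

**Exact and CT Models:** In the exact model, sizes are integers and each slice is in steady state. In the CT model [2], [3], sizes are real. An LRU slice of size $c$ that receives rates $x_i>0$ holds file $i$ with probability $1-e^{-x_iT}$, where
$$\sum_i\bigl(1-e^{-x_iT}\bigr)=c .$$
We set $T=\infty$ if all its files fit.

If every file is replaced by $n$ copies with the same rates and every size is multiplied by $n$, the exact LRU hit probabilities converge to the CT values as $n\to\infty$ [4], [5]. Our CT comparisons of S2 and S3 therefore also describe exact LRU in this limit.

Let $\mu_{ki}$ be the probability that file $i$ is absent from provider $k$'s slice under S2. A request for file $i$ then misses with probability
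$$\mu_i^{(s2)}=\sum_k s_{ki}\mu_{ki}.$$
We write $\mu_i^{(s3)}$ for the corresponding probability under S3.

**Popularity Mismatch:** Define
$$\rho=\max_p\ \max_{k,l\in M_p}\ \max_{i,j\in V_p}\ \frac{\lambda_{ki}/\lambda_{kj}}{\lambda_{li}/\lambda_{lj}} .$$
This does not depend on the providers' traffic volumes. The hypothesis of [1, Theorem 5] is $\rho=1$.

Our upper bounds use a finer quantity. Let $a_{kp}$ and $b_{kp}$ be the smallest and largest share of provider $k$ over the files of $V_p$, and put
$$\gamma=\min\Bigl\{1,\ \min_{p,\ k\in M_p}\frac{a_{kp}}{b_{kp}^2}\Bigr\}.$$

**Lemma 1.** *For $k\in M_p$ and $i\in V_p$,*
$$\frac{s_{ki}^2}{a_{kp}}\le s_{ki}+(\rho-1)s_{ki}(1-s_{ki}). \tag{1}$$
*Consequently, $\gamma\ge g(\rho)$.*

*Proof.* For $j\in V_p$ and $l\in M_p$, we have $\lambda_{lj}/\lambda_{kj}\le\rho\lambda_{li}/\lambda_{ki}$. Summing over $l\ne k$ gives $1/s_{kj}\le1+\rho(1-s_{ki})/s_{ki}$. Choosing $j$ with $s_{kj}=a_{kp}$ proves (1).

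The right side of (1) is $s(\rho-(\rho-1)s)$ with $s=s_{ki}$. Its maximum on $[0,1]$ is $1$ if $\rho\le2$, and $\rho^2/(4(\rho-1))$ otherwise. ∎

## III. Shared or Dedicated Slices for Common Content

### A. Arbitrary Overlaps

We convert an S2 allocation into an S3 allocation by giving each group the space that its files occupied, duplicates included:
$$C_p=\sum_{k\in M_p}\sum_{i\in V_p}(1-\mu_{ki}). \tag{2}$$
Clearly $\sum_pC_p\le\sum_kD_k$.

**Theorem 1.** *In the CT model, take any S2 allocation and any real $r\ge1$. Under S3 with sizes $rC_p$, every file satisfies*
$$\mu_i^{(s3)}\le\bigl(\mu_i^{(s2)}\bigr)^{r\gamma}. \tag{3}$$
*In particular, with no extra memory, every file retains at least a fraction $\gamma\ge g(\rho)$ of its hit rate. With $1/\gamma$ times the memory, no file loses hits.*

*Proof.* Fix a group and drop the index $p$ from $a_{kp}$. If $C_p\ge|V_p|$, there are no misses in the group under S3. Otherwise, the characteristic times $T_k$, $k\in M_p$, of S2 are finite, and so is the characteristic time $T$ of a slice of size $C_p$.

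Put $\tau=\sum_ka_kT_k$. For every $j\in V_p$,
$$1-e^{-\lambda_j\tau}\le1-e^{-\sum_k\lambda_{kj}T_k}\le\sum_k\bigl(1-e^{-\lambda_{kj}T_k}\bigr).$$
Summing over $j$ and using (2) gives
$$T\ge\sum_ka_kT_k. \tag{4}$$
Occupancy is concave in the characteristic time and vanishes at zero. Hence a slice of size $rC_p$ has characteristic time at least $rT$.

Since $\lambda_ia_k\ge\gamma s_{ki}\lambda_{ki}$, Jensen's inequality yields
$$\mu_i^{(s3)}\le\exp\Bigl(-r\gamma\sum_ks_{ki}\lambda_{ki}T_k\Bigr)\le\Bigl(\sum_ks_{ki}e^{-\lambda_{ki}T_k}\Bigr)^{r\gamma}.$$
This is (3). The hit rate claim follows from $1-x^\gamma\ge\gamma(1-x)$ on $[0,1]$. ∎

When hit probabilities are close to one, the miss rate is the more informative metric. It degrades much more slowly with $\rho$.

**Theorem 2.** *In the CT model, the aggregate miss rate of S3 with sizes (2) is at most $1+\max\{1,\ln\rho\}$ times that of the S2 allocation.*

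*Proof.* See Appendix A. ∎

### B. Exact Results for a Common Catalog

For a common catalog, Theorem 1 needs no approximation.

**Theorem 3.** *Consider a common catalog in the exact model. Replace dedicated slices of sizes $D_1,\dots,D_K$ by one slice of size $rC$, where $C=\sum_kD_k$ and $r\ge1$ is an integer. Under LRU, (3) holds for every file. Under each of LRU, FIFO and random replacement,*
$$1-\mu_i^{(s3)}\ge\min\{1,r\gamma\}\bigl(1-\mu_i^{(s2)}\bigr).$$

*Proof.* We treat LRU here and the other two policies in Appendix B. We may assume that $rC$ is smaller than the number of files.

Fix file $i$ and look backward in time from a request for it. In a slice of size $c$, the request misses exactly when $c$ distinct other files appear before $i$ does. Let $\sigma$ be the time needed to see $rC$ distinct other files in the merged stream. Let $\sigma_k$ be the time needed to see $D_k$ of them in the stream of provider $k$. Then
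$$\mu_i^{(s3)}=\mathbb E\,e^{-\lambda_i\sigma},\qquad\mu_{ki}=\mathbb E\,e^{-\lambda_{ki}\sigma_k}.$$

Cut the merged stream into consecutive phases, $r$ of each type $k$. A phase of type $k$ ends once $D_k$ distinct files other than $i$ have appeared within it. By the strong Markov property, the phase lengths are independent. Fewer than $rC$ distinct other files appear before the last nonempty phase ends, so $\sigma$ is at least the total length of the phases.

Let $L_k$ be the length of a phase of type $k$. Since $\lambda_{kj}\ge a_k\lambda_j$ for all $j$, a coupling of the exponential waiting times gives $L_k\ge_{\rm st}a_k\sigma_k$. Therefore
$$\mathbb E\,e^{-\lambda_iL_k}\le\mathbb E\bigl[(e^{-\lambda_{ki}\sigma_k})^{\gamma s_{ki}}\bigr]\le\mu_{ki}^{\gamma s_{ki}},$$
where the last step uses Jensen's inequality and $\gamma s_{ki}\le1$. Multiplying over the phases and applying the weighted AM–GM inequality, we obtain
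$$\mu_i^{(s3)}\le\prod_k\mu_{ki}^{r\gamma s_{ki}}\le\bigl(\mu_i^{(s2)}\bigr)^{r\gamma}.$$
The hit probability bound follows as in Theorem 1. ∎

### C. Matching Examples

Our examples have a common catalog, so S3 has a single slice and cannot be helped by better sizing.

**Theorem 4.** *There are two-provider workloads with a common catalog, a common ranking of the files and mismatch exactly $\rho$ that have the following properties.*

1. *Fix $\rho>2$, $C>0$, $r\ge1$ and $\varepsilon>0$. The hit rate of S3 with memory $rC$ can be less than $rg(\rho)+\varepsilon$ times that of S2 with memory $C$. This holds in the CT model and, for integers $C$ and $rC$, in the exact model under each of the three policies.*
2. *In the CT model with equal memory, as $\rho\to\infty$, the miss rate of S3 can be $\ln\rho-O(\ln\ln\rho)$ times that of S2.*

*Proof.* Consider a slice of size $c$ that receives one hot file of rate $\eta$ and $m$ equally popular cold files of total rate $\kappa$. The cold files produce a hit rate of at most $c\kappa/m$. As $m\to\infty$, the hit probability of the hot file tends to:

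- $1-(1+\eta/\kappa)^{-c}$ for exact LRU, since the time to see $c$ cold files becomes Erlang;
- $c\eta/(\kappa+c\eta)$ for FIFO and random replacement, by (8) in Appendix B;
- $1-e^{-\eta T}$ in the CT model, where $1-e^{-\eta T}+\kappa T=c$.

In each case the limiting hit rate is $(1+o(1))\,c\eta^2/\kappa$ as $\eta\to0$.

*Part 1.* Let the hot file have aggregate rate $\eta$, and let the cold files have aggregate rate $1$ in total. Give provider 1 a share $b$ of the hot file and a share $a$ of each cold file. Under S2, assign all the memory to provider 1. Letting $m\to\infty$ and then $\eta\to0$, the ratio of hit rates tends to
$$\frac{rC\eta^2}{C(b\eta)^2/a}=\frac{ra}{b^2}. \tag{5}$$
Choose $a=1/(\rho-1)$ and $b=\rho/(2(\rho-1))$. Since $\rho>2$, we have $0<a<b<1$. The mismatch is $\frac{b}{1-b}\cdot\frac{1-a}{a}=\rho$, and $a/b^2=g(\rho)$. For large $m$, both providers rank the hot file first.

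*Part 2.* Put $L=\ln\rho$, $w=L^2/\rho$ and $C=1$. Provider 1 has hot rate $1$ and total cold rate $w$. Provider 2 has hot rate $w$ and total cold rate $L^2w$. The mismatch is $\rho$. Let $m\to\infty$.

Under S2 with all the memory at provider 1, the characteristic time $x$ satisfies $e^{-x}=wx$. Hence $x\le L$ for large $\rho$, and the aggregate miss rate is at most $w(L^2+L+2)$.

Under S3, the quantity $z=(1+w)T$ satisfies
$$(1+w)e^{-z}=w(1+L^2)z .$$
Thus $ze^z\ge\rho/(2L^4)$, which gives $z\ge L-5\ln L-\ln2$. The hot file alone misses at rate $w(1+L^2)z$. The ratio of miss rates is therefore at least $L-O(\ln L)$. ∎

### D. Implications

**A Square Law for Shares.** S3 is safe whenever, in every group, each provider's smallest share is at least the square of its largest share. For instance, it suffices that every share in a common group lies between 1% and 10%, although the mismatch can then be well above 2. The computation (5) works for any number of providers and any two positive share vectors. Hence $\gamma$ is the best guarantee that can be stated in terms of the share vectors.

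**Aggregate and Individual Hit Rates.** The threshold concerns the hits of a file summed over its providers. In the example behind (5), provider 1 retains a fraction $a/b$ of its own hits. This is below one whenever $a<b$, so no such threshold above $\rho=1$ protects every provider.

## IV. Sizing the Shared Slices

Let $h_{kp}(c)$ be the hit rate that provider $k$ obtains from slice $p$ at size $c$. The sizing problem of [1] is
$$\text{maximize}\ \sum_kU(h_k),\quad h_k=\sum_ph_{kp}(C_p),\quad\text{such that}\ \sum_pC_p\le C,\ C_p\ge0. \tag{6}$$
We use the $\alpha$-fair utilities $U(h)=h^{1-\alpha}/(1-\alpha)$, with $U(h)=\ln h$ for $\alpha=1$. The input lists the files, the providers and their rational rates. In particular, $K$ is not fixed.

### A. Loss of Convexity

The proof of [1, Theorem 6] assumes that every $h_{kp}$ is concave. In the CT model, for $c<|V_p|$, differentiation gives
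$$h_{kp}'(c)=\sum_{i\in V_p}\omega_i\lambda_{ki},\qquad\omega_i=\frac{\lambda_ie^{-\lambda_iT}}{\sum_{j\in V_p}\lambda_je^{-\lambda_jT}}. \tag{7}$$
The derivative of (7) with respect to $T$ is
$$-\tfrac12\sum_{i,j}\omega_i\omega_j(\lambda_{ki}-\lambda_{kj})(\lambda_i-\lambda_j).$$
It is nonpositive when the providers of each group rank its files in the same order, and then (6) is a convex problem. Without a common ranking, an arbitrarily small mismatch makes the problem hard.

**Theorem 5.** *Fix $\rho>1$ and $\alpha>0$. Problem (6) is NP-hard on workloads of mismatch at most $\rho$, both in the CT model and for exact LRU.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [6]. We are given distinct triples $A_p$ whose union is a set of $3q$ elements, and ask whether $q$ of them cover it. By adding disjoint triples on new elements, we may assume that $4(4q)^{-\alpha}<3$.

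Choose a rational $\varepsilon\in(0,1)$ with $((1+\varepsilon)/(1-\varepsilon))^2\le\rho$, and any integer $n\ge1$. Create one provider per element and an additional provider $0$. Group $p$ is served by $A_p\cup\{0\}$, and has $n$ files of type $+$ and $n$ of type $-$. A file of type $\pm$ has rate $4(1\pm\varepsilon)/(2n)$ at provider $0$, and rate $(1\mp\varepsilon)/(2n)$ at each provider in $A_p$. The mismatch is at most $\rho$. Set $C=2nq$.

Put $c_p=\min\{1,C_p/(2n)\}$. A file of type $\pm$ in group $p$ is cached with probability $c_p\pm d_p$ for some $d_p$, and $d_p=0$ if $c_p\in\{0,1\}$. The aggregate rates are $(7\pm\varepsilon)/(2n)$, so $d_p>0$ if $0<c_p<1$. This is immediate in the CT model. For exact LRU, exchange the ages of two files of opposite types: the configuration in which the more popular file is younger has strictly larger density.

Slice $p$ gives hit rate $c_p-\varepsilon d_p$ to each provider in $A_p$, and $4(c_p+\varepsilon d_p)$ to provider $0$. With $\Delta=\sum_pd_p$,
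$$\sum_{k\ne0}h_k\le3q-3\varepsilon\Delta,\qquad h_0\le4q+4\varepsilon\Delta .$$
Bounding $U$ by its tangents at $1$ and at $4q$ yields
$$\sum_kU(h_k)\le3qU(1)+U(4q)-\bigl(3-4(4q)^{-\alpha}\bigr)\varepsilon\Delta .$$
By strict concavity, the value $3qU(1)+U(4q)$ can be reached only if $\Delta=0$ and $h_k=1$ for all $k\ne0$. Then every slice is empty or full, and the full slices form an exact cover. Conversely, every exact cover attains this value. ∎

For the triples $\{1,2,3\},\{4,5,6\},\{1,2,4\},\{3,5,6\}$ and logarithmic utilities, the construction has exactly two optimal allocations. The uniqueness statement of [1, Theorem 6] is therefore false at every $\rho>1$.

### B. Approximation Threshold

For $0<\alpha<1$, let
$$c_\alpha=\mathbb E\bigl[N^{1-\alpha}\bigr]=e^{-1}\sum_{j\ge1}\frac{j^{1-\alpha}}{j!},$$
where $N$ is Poisson with mean one. For example, $c_{1/2}\approx0.773$. For $\alpha\ge1$, utilities can be negative, so we compare allocations by their *equivalent hit rate* $U^{-1}\bigl(\frac1K\sum_kU(h_k)\bigr)$.

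**Theorem 6.** *Consider (6) in the CT model with unrestricted mismatch, and fix $\varepsilon>0$.*

1. *For $0<\alpha<1$ and integer sizes, a polynomial-time algorithm achieves at least $c_\alpha-\varepsilon$ times the optimal utility.*
2. *For $0<\alpha<1$, achieving $c_\alpha+\varepsilon$ times the optimal utility is NP-hard, for integer or real sizes.*
3. *For $\alpha\ge1$, achieving $\varepsilon$ times the optimal equivalent hit rate is NP-hard, for integer or real sizes.*

*Proof.* See Appendices C and D. ∎

## V. Numerical Examples

**Cost of Sharing.** Table I evaluates the workload of one hot file and $m\to\infty$ cold files in the CT model with $C=1$. Under S2, all the memory goes to provider 1. The last row has the same mismatch as the example in [1], where S3 loses 0.012 in hit probability. Here it loses half of the hits.

*Table I: Rates (hot, total cold) and aggregate hit probabilities.*

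| $\rho$ | Provider 1 | Provider 2 | S2 | S3 |
|---|---|---|---|---|
| 10 | (1, 1) | (0.25, 2.5) | 0.091 | 0.063 |
| 100 | (1, 0.1) | (0.1, 1) | 0.375 | 0.216 |
| 1500 | (1, 0.02) | (0.03, 0.9) | 0.483 | 0.241 |

**Local Optima.** Two providers with logarithmic utilities suffice to trap gradient ascent in the CT model. Let $L>8$ and $C=3$. Provider 1 has one private file of rate $L^4$, and provider 2 has two private files of rate $1$ each. Two common files have rates $(L^3,1/2)$ and $(1,L)$ at the two providers.

Fill both private slices and leave the common slice empty. Removing space from the private slices costs $1$ and $1/2$ in utility per unit, respectively. By (7), adding space to the common slice gains at most $1/4+2/L<1/2$ per unit. This allocation is thus a strict local maximum.

However, moving both slots of provider 2 to the common slice increases $h_1$ and raises $h_2$ from $2$ to $L+1/2$. A local maximum can therefore be worse for both providers, and worse for one of them by an arbitrary factor.

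## VI. Discussions and Related Work

**Scope.** Theorem 3 covers a common catalog. For general overlaps, and for the miss rate bound, we use the CT model. The hardness results need $K$ to grow, since for fixed $K$ the integer problem has boundedly many slices and can be solved by enumeration. The best approximation ratio for a fixed $\rho$ remains open.

**Related Work.** The closest work is [1]. Our theorem numbers and corrections refer to its February 2017 arXiv version, and we have not compared the journal version. Its proof of Theorem 5 already reassigns the space occupied by common files to a shared slice, which is the idea behind (2).

Tan *et al.* [7] derive large-cache miss asymptotics for heavy-tailed flows, and identify overlap regimes in which pooling helps every flow. Our bounds concern aggregate performance, but allow arbitrary popularities and, in Theorem 3, arbitrary cache sizes. Kesidis *et al.* [8] keep one LRU list per user while storing common objects once, and show that this improves on dedicated caches. That architecture does not merge the lists, as S3 does. Chu *et al.* [9] show that splitting one provider's stream among caches is suboptimal. They also prove NP-hardness for disjoint catalogs when routing is optimized together with sizing. Theorem 5 involves one cache and no routing. Mixing hot files with rarely requested ones is a classical bad case for LRU [10].

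The constant $c_\alpha$ and its hardness for coverage problems are due to Barman, Fawzi and Fermé [11]. Their algorithm handles unit contributions under cardinality or matroid constraints, whereas slices have many possible sizes and arbitrary contributions. For such a budget constraint, submodular maximization on the integer lattice gives the smaller ratio $1-1/e$ [12]. Our algorithm combines the Poisson relaxation of Dughmi, Roughgarden and Yan [13], pipage rounding [14] and partial enumeration [15].

## VII. Conclusion

We determined how far the case for shared slices extends beyond identical popularities. In the models considered, storing common content once costs no aggregate hits up to a mismatch of two. Beyond that point, the worst-case fraction of hits retained is exactly $4(\rho-1)/\rho^2$. Sizing the slices is more fragile. It is convex under a common ranking in the CT model, but without one it is NP-hard at any mismatch above one.

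## Appendix A: Proof of Theorem 2

Let $\theta=\max\{1,\ln\rho\}$ and fix a group. The cases $C_p=0$ and $C_p\ge|V_p|$ are trivial, so assume that $0<T<\infty$. For a file $i$ of the group, write
$$y=\lambda_iT,\qquad\mu=\mu_i^{(s2)},\qquad o=\sum_{k\in M_p}(1-\mu_{ki}).$$
We claim that
$$ye^{-y}\le(1+\theta)y\mu+\theta\bigl(o-1+e^{-y}\bigr).$$
By (2), the last term sums to zero over the group. Summing the claim over the group and dividing by $T$ therefore proves the theorem. The claim is equivalent to
$$(y-\theta)e^{-y}\le(1+\theta)y\mu+\theta(o-1).$$

*Case $y\le\theta$.* Since $o\ge1-\mu$, it suffices to show that $(y-\theta)e^{-y}\le((1+\theta)y-\theta)\mu$. This is linear in $\mu\in[0,1]$, and is clear at $\mu=0$. At $\mu=1$ it reads $(\theta-y)(1-e^{-y})\le\theta y$, which holds because $1-e^{-y}\le y$.

*Case $y>\theta$.* Let $\delta=1-\max_ks_{ki}$. Then $1-\mu\le(1-\delta)o$. Hence $o\ge(1+\delta)(1-\mu)$, and so
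$$\delta\le o-1+2\mu .$$
Every provider satisfies $s_{ki}(1-s_{ki})\le\delta$, so (1) gives $s_{ki}^2\le(1+\rho\delta)a_k$. By Jensen's inequality and (4),
$$\mu\ge\exp\Bigl(-\lambda_i\sum_ks_{ki}^2T_k\Bigr)\ge e^{-(1+\rho\delta)y}\ge e^{-y}(1-\rho\delta y).$$
With $z=y-\theta$, we also have
$$\rho y(y-\theta)e^{-y}=\rho e^{-\theta}(\theta z+z^2)e^{-z}\le\frac\theta e+\frac4{e^2}\le\theta .$$
Combining the last three displays,
$$(y-\theta)e^{-y}\le(y-\theta)\mu+\theta\delta\le(y+\theta)\mu+\theta(o-1).$$
Since $y\ge1$, we have $y+\theta\le(1+\theta)y$, and the claim follows. ∎

## Appendix B: Proof of Theorem 3 for FIFO and Random Replacement

Under either policy, the stationary probability that a slice of size $c$ with rates $x_j$ holds the set $S$ is proportional to $\prod_{j\in S}x_j$ [16]. Let $e_c$ be the elementary symmetric polynomial of degree $c$ in the rates other than $x_i$. For $c$ less than the number of files, the hit probability of file $i$ is
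$$\phi\bigl(x_it_c(x)\bigr),\qquad\phi(z)=\frac z{1+z},\qquad t_c(x)=\frac{e_{c-1}}{e_c},\quad t_0=0. \tag{8}$$

Newton's inequalities imply $e_c^2\ge(1+1/c)e_{c-1}e_{c+1}$. Hence $t_c/c$ is nondecreasing in $c$, and $t_c$ is superadditive in $c$.

The function $t_c$ is homogeneous of degree $-1$. It is also nonincreasing in each $x_j$. Indeed, if $\hat e$ denotes the polynomials with $x_j$ also omitted, then $\partial t_c/\partial x_j$ has the sign of $\hat e_{c-2}\hat e_c-\hat e_{c-1}^2\le0$.

Let $\lambda$ and $\lambda^{(k)}$ be the rate vectors of the merged stream and of provider $k$. Since $\lambda^{(k)}\ge a_k\lambda$, these properties give
$$\lambda_it_{rC}(\lambda)\ge r\lambda_i\sum_kt_{D_k}(\lambda)\ge r\lambda_i\sum_ka_kt_{D_k}(\lambda^{(k)})\ge r\gamma\sum_ks_{ki}\lambda_{ki}t_{D_k}(\lambda^{(k)}).$$
Applying $\phi$, which is increasing and concave with $\phi(0)=0$, completes the proof. ∎

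## Appendix C: Proof of Theorem 6, Part 1

Put $\beta=1-\alpha$ and $f(\mathbf C)=\sum_kh_k(\mathbf C)^\beta$, and let OPT be the optimal value of $f$. The values $h_{kp}(c)$, $0\le c\le|V_p|$, can be tabulated to any required relative accuracy by bisection on $T$. We use only that they are nondecreasing in $c$ and vanish at $c=0$. By concavity, the gain from opening a slice at a given size can only decrease as other slices are opened.

*Enumeration.* Let $\ell=\lceil2/\varepsilon\rceil$. If there are at most $\ell$ slices, try all allocations. Otherwise, order the slices of an optimal allocation greedily by their gain. Guess the set $B$ of the first $\ell$ slices and their sizes, and let $f_B$ be the value of these slices alone. There are polynomially many guesses.

For $p\notin B$, discard every size whose gain over $B$ exceeds $f_B/\ell$. For the correct guess, no optimal size is discarded. Its gain over $B$ is at most each of the first $\ell$ greedy gains, and these sum to $f_B$.

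*Relaxation.* For each slice, let $(x_{pc})_c$ be a probability vector on the remaining sizes, concentrated on the guessed size if $p\in B$. Require $\sum_{p,c}c\,x_{pc}\le C$. We use the representation
$$z^\beta=\int_0^\infty(1-e^{-tz})\,\nu(dt),\qquad\nu(dt)=\frac{\beta\,t^{-1-\beta}}{\Gamma(1-\beta)}\,dt .$$
Put $\psi_{kp}(t)=\sum_cx_{pc}\bigl(1-e^{-th_{kp}(c)}\bigr)\in[0,1]$, and define
$$F(x)=\sum_k\int\Bigl(1-\prod_p(1-\psi_{kp})\Bigr)d\nu,\qquad G(x)=\sum_k\int\Bigl(1-e^{-\sum_p\psi_{kp}}\Bigr)d\nu .$$
Then $G$ is concave and $F\ge G$. The function $F$ is the expected value of $f$ when the sizes are drawn independently from $x$.

At the point $x^*$ representing the optimal allocation $\mathbf C^*$,
$$G(x^*)=\sum_k\mathbb E\Bigl(\sum_pN_ph_{kp}(C_p^*)\Bigr)^\beta,$$
where the $N_p$ are independent Poisson variables of mean one. Jensen's inequality, with weights proportional to $h_{kp}(C_p^*)$, gives $G(x^*)\ge c_\alpha\mathrm{OPT}$. Maximizing $G$ thus yields a point $x$ with $F(x)\ge c_\alpha\mathrm{OPT}$.

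*Rounding.* Suppose two different slices have sizes $c<c'$ and $d<d'$ in their respective supports. Move mass $u/(c'-c)$ from $c$ to $c'$, and mass $u/(d'-d)$ from $d'$ to $d$. This preserves the budget for either sign of $u$.

In each product in $F$, one factor is affine and nonincreasing in $u$, and another is affine and nondecreasing. The remaining factors are nonnegative constants. Hence $F$ is convex in $u$, and one endpoint of the feasible interval does not decrease $F$. Moving to that endpoint shrinks a support.

After polynomially many steps, at most one slice has a random size, and it is not in $B$. Set its size to zero. The result is feasible, and the loss is at most $f_B/\ell\le\varepsilon\,\mathrm{OPT}/2$. We return the best allocation over all guesses.

*Accuracy.* Truncate the integrals to $[2^{-J},2^J]$, with $J$ polynomial in the input length, so that the omitted tails are negligible compared with OPT. The integrands are nondecreasing in $t$, so a geometric grid of ratio $1+\delta$ gives relative error $O(\delta)$. The discretized $G$ is an explicit concave function and can be maximized by the ellipsoid method. An inverse polynomial $\delta$ keeps the total numerical loss below $\varepsilon\,\mathrm{OPT}/2$. ∎

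## Appendix D: Proof of Theorem 6, Parts 2 and 3

*Construction.* We start from nonempty sets $A_1,\dots,A_m$ whose union has $u$ elements, and a budget $q\le m$. Let $Z\ge1$ be an integer and $\xi\in(0,1)$ a rational, both chosen below. Represent each element by $Z$ providers.

Group $p$ contains one *target* file and $L=q+1$ *decoy* files. It is served by the providers of the elements of $A_p$ and by one background provider. Each of these providers requests the target at rate $1$. An element provider requests each decoy at rate $\xi/L$. The background provider requests each decoy at rate $R=LK/\xi^2$, where $K$ is the total number of providers. Set $C=q(L+1)$.

Call slice $p$ *open* if $C_p>L$. Since $(q+1)L>C$, at most $q$ slices are open. Conversely, any $q$ slices can be filled completely.

In a slice that is not open, let $v$ be the occupancy of the target. The capacity equation gives $v\le Le^{-RT}$, and also $v\le KT$. For $v>0$, it follows that
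$$v\le Le^{-Rv/K}\le\frac{LK}{Rv},$$
so $v\le\xi$.

For a set $I$ of slices, let $n_e(I)$ count the $p\in I$ with $e\in A_p$. If $I$ is the set of open slices of an allocation, each provider of element $e$ has hit rate at most $n_e(I)+2m\xi$. If the slices of $I$ are filled, its hit rate is at least $n_e(I)$.

*Part 2.* Put $\beta=1-\alpha$ and $\Phi(I)=\sum_en_e(I)^\beta$. By [11, Theorem 4 and Table 1], for every $\varepsilon'>0$ it is NP-hard to approximate $\Phi^*=\max_{|I|=q}\Phi(I)$ within a factor $c_\alpha+\varepsilon'$.

Use a different background provider for each set, so that the groups are distinct and $K=Zu+m$. The optimal value of $\sum_kh_k^\beta$ is at least $Z\Phi^*$. An allocation with open set $I$ has value at most
$$Z\Phi(I)+Zu(2m\xi)^\beta+m(LR+1)^\beta .$$
Choose $\xi$ inverse polynomial so that $u(2m\xi)^\beta\le\varepsilon/3$. Since $R$ grows linearly in $Z$ and $\beta<1$, a polynomially large $Z$ makes the last term at most $\varepsilon Z/3$.

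As $\Phi^*\ge1$, a $(c_\alpha+\varepsilon)$-approximate allocation gives $\Phi(I)\ge(c_\alpha+\varepsilon/3)\Phi^*$. Extending $I$ to $q$ sets does not decrease $\Phi$, which proves the claim.

*Part 3.* We reduce from Set Cover [6], with distinct sets. Use $Z=3$ and a single background provider. If $q$ sets cover all the elements, filling their slices gives every provider hit rate at least $1$. The optimal equivalent hit rate is then at least $1$.

Otherwise, every allocation leaves some element outside its open slices. Bounding the three providers of that element, the other element providers and the background provider in turn, we get
$$\prod_kh_k\le(2m\xi)^3\,(3m)^K\,m(LR+1)\le16\,m^4L^2K\,(3m)^K\,\xi .$$
A value of $\xi$ with polynomially many bits makes this product less than $\varepsilon^K$. For $\alpha\ge1$, the equivalent hit rate is at most the geometric mean of the $h_k$, and hence less than $\varepsilon$.

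An $\varepsilon$-approximate allocation thus has open slices forming a cover whenever a cover by $q$ sets exists. This decides Set Cover. ∎
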